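\documentclass[aps,prl,amsmath,amssymb,onecolumn]{revtex4}

\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\im}{{\rm Im}\,}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\artanh}{{\rm artanh}\,}
\newcommand{\avg}[1]{\left< #1 \right>}

\begin{document}

\title{Random surfaces in the high-order cumulants of bipartite entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine, up to a factor $1+o(1)$, the $n$th cumulant of the purity of a
Haar random pure state of $\mathbb C^N\otimes\mathbb C^M$, for $N\le M=O(N)$
and all orders $n=O(N)$. Within this range the planar large-$N$ formula holds
if and only if $n=o(N^{4/5})$. At orders comparable to $N^{4/5}$ it is
multiplied by an entire function built from the Painlev\'e I series of random
surfaces. At higher orders it is replaced by an explicit tunnelling formula.
The critical point at negative temperature, although it lies on a metastable
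branch, thus has a double scaling limit within the Haar ensemble itself.
\end{abstract}

\maketitle

The entanglement between two parts of a system in a pure state is encoded in
the spectrum of either reduced density matrix. When the parts are large and
the state is random, this spectrum is described by random matrix theory
\cite{Page}, and even the simplest entanglement measure, the purity, has a
rich distribution. Facchi, Marzolino, Parisi, Pascazio and Scardicchio
\cite{FMPPS} treated its generating function as a partition function at a
fictitious inverse temperature $\beta$. For two parts of equal dimension
$N\to\infty$ they obtained the cumulant of each fixed order $n$,
\begin{equation}
\kappa_n\sim\frac{2^{n+1}}{N^{3n-2}}\frac{(3n-3)!}{(2n)!},
\label{eq:old}
\end{equation}
and for unequal dimensions the first five cumulants. They found two critical
points, $\beta_+=2$ and $\beta_-=-2/27$, and argued that a double scaling
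limit at $\beta_-$ yields random surfaces. It was later understood that the
branch containing $\beta_-$ is metastable, because one eigenvalue leaves the
others much earlier \cite{DFPPS,NMV}. The authors of \cite{DFPPS} also
recognized in (\ref{eq:old}) the numbers of nonseparable planar maps, and
conjectured that the $1/N$ corrections are related to maps of higher genus. At
finite $N$ the cumulants can be generated one at a time from Giraud's moment
formula \cite{Giraud} or, as Forrester and Nishigaki recently showed, from a
Painlev\'e IV equation \cite{FN}. To our knowledge, their asymptotics is known
only at fixed order.

In this Letter we obtain the asymptotics at all orders $n=O(N)$, for every
bounded ratio of the dimensions. We will see that surfaces of all genera
contribute equally when $n$ is of order $N^{4/5}$. Rigorous Painlev\'e I limits
are known for matrix integrals over complex contours \cite{PI}; here the limit
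concerns a bounded real random variable. We borrow the recurrence of Carrell
and Chapuy for maps \cite{CC}. The use of a Stieltjes representation and a
dispersion relation comes from the anharmonic oscillator \cite{BW}, and the
picture of a single tunnelling eigenvalue from David \cite{David,MSW}. The
work lies in obtaining estimates that are uniform in $n$ and $N$, and in
carrying them through the unit-trace constraint.

Let $|\psi\rangle$ be a Haar distributed unit vector of
$\mathbb C^N\otimes\mathbb C^M$, with $N\le M$. Let $\rho_A$ be its reduced
state on the first factor, and $\kappa_n$ the $n$th cumulant of
$\pi_{AB}=\Tr\rho_A^2$. We set
\begin{equation}
D=NM,\qquad a=\sqrt{M/N},\qquad b=1/a,\qquad s=a+b,
\end{equation}
and write the partition function as
\begin{equation}
\Phi(z)=\avg{e^{zD^{3/2}\pi_{AB}/2}},\qquad
\log\Phi(z)=\sum_{n\ge1}f_nz^n,\qquad
\kappa_n=\frac{2^nn!}{D^{3n/2}}f_n .
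\label{eq:Phi}
\end{equation}
For $M=N$ the variable of \cite{FMPPS} is $\beta=-z/2$.

Three objects enter the result. The first is the planar cumulant
\begin{equation}
\kappa_n^{(0)}=\frac{2^{n-1}(n-1)!}{D^{3n/2-1}}B_n,\qquad B_1=s,\qquad
B_n=\sum_{\substack{i+j=n\\ i,j\ge1}}
\frac{(2i+j-2)!\,(i+2j-2)!}{i!\,j!\,(2i-1)!\,(2j-1)!}\,a^ib^j\quad(n\ge2).
\label{eq:planar}
\end{equation}
It equals the right side of (\ref{eq:old}) for $M=N$, and reproduces the five
unbalanced cumulants of \cite{FMPPS}. The second is the series
\begin{equation}
\Psi(x)=2\sqrt\pi\sum_{g\ge0}\frac{\psi_g\,x^g}{\Gamma\!\left(\frac{5g-1}2\right)}
=1+\frac{\sqrt\pi}{6}x+\frac7{135}x^2+\cdots,
\label{eq:Psi}
\end{equation}
where $\psi_0=-1$ and
\begin{equation}
12\psi_g=(5g-4)(5g-6)\psi_{g-1}+6\sum_{i=1}^{g-1}\psi_i\psi_{g-i}.
\label{eq:psig}
\end{equation}
Equivalently, $y=-\sum_g\psi_gx^{(1-5g)/2}$ formally solves the Painlev\'e I
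equation $y^2-\frac23y''=x$. The coefficients of $\Psi$ are positive, and we
will see that it is entire. The third is the pair of power series $p(t),q(t)$
that vanish at $0$ and solve
\begin{equation}
at=p(1-p-2q),\qquad bt=q(1-2p-q),
\label{eq:pq}
\end{equation}
from which we form
\begin{equation}
w=1-2p-2q,\qquad \Delta=w^2-4pq,\qquad z(t)=\frac{(pqw)^2}{t^3},\qquad
\vartheta(t)=\frac{w\sqrt\Delta}{2t}.
\label{eq:w}
\end{equation}
Let $t_c$ be the first positive zero of $\Delta$, and put $z_c=z(t_c)$ and
$w_c=w(t_c)$. On $(0,t_c)$ the function $\vartheta$ decreases from $\infty$ to
$0$. The tunnelling action is
\begin{equation}
A(t)=\int_t^{t_c}\frac{\sqrt{\Delta(t')}}{2t'^2}\,dt'
=\frac{\sqrt\Delta}{2t}-2a\,\artanh\frac{\sqrt\Delta}{1-2q}
-2b\,\artanh\frac{\sqrt\Delta}{1-2p}.
\label{eq:A}
\end{equation}
The closed form is checked by differentiation, using
$(1-2q)^2-\Delta=2p(1+w)$ and the same identity with $p$ and $q$ exchanged.

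We will prove the following theorem. \emph{Let $N\to\infty$ with
$N\le M=O(N)$ and $1\le n=O(N)$. If $n=O(N^{4/5})$, then}
\begin{equation}
\kappa_n\sim\kappa_n^{(0)}\,\Psi\!\left(\gamma\,\frac{n^{5/2}}{NM}\right),
\qquad
\gamma=\frac{\sqrt3\,(2+3w_c)}{4\sqrt{w_c(1+w_c)}}.
\label{eq:main1}
\end{equation}
\emph{If $n/N^{4/5}\to\infty$, then $\kappa_n/\kappa_n^{(0)}\to\infty$ and}
\begin{equation}
\kappa_n\sim\frac{2^n\,n!}{2\pi D^{(3n+1)/2}}
\left(\frac{pq(1+w)}{2w\,\Delta^{5/2}\,|\vartheta'|}\right)^{1/2}
z^{-n}\exp\left(-\sqrt D\,A-\frac{\Delta}{2pq}\right),
\label{eq:main2}
\end{equation}
\emph{where all functions are evaluated at the unique $t\in(0,t_c)$ with
$\vartheta(t)=n/\sqrt D$. In particular, within this range,
$\kappa_n\sim\kappa_n^{(0)}$ if and only if $n=o(N^{4/5})$.}

For $M=N$ one has $p=q=(1-\sqrt{1-12t})/6$, $z_c=4/27=-2\beta_-$, $w_c=1/3$
and $\gamma=9\sqrt3/8$.

The proof first treats the planar solution, then the model without the trace
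constraint, and finally restores the constraint. Unless $N$ is explicitly held
fixed, the constants $c,C>0$ and those implied by $O$ and $\asymp$ are uniform
for bounded $M/N$ and $n/N$. We write
\begin{equation}
E=t\frac{d}{dt},\qquad \delta=|1-t/t_c|,\qquad \delta_0=\Lambda D^{-2/5},
\end{equation}
where $\Lambda$ is a large constant. The other constants do not depend on
$\Lambda$, and $o(1)$ refers to $N\to\infty$ at fixed $\Lambda$.

\medskip

We begin with the planar solution. Give a rooted map with $n$ edges, $v$
vertices and $f$ faces the weight $a^{v-1}b^{f-1}t^n$. The generating function
of planar maps is $G_0=pqw/t^2$ \cite{Arques}. It satisfies
$G_0(t)=B(tG_0^2)$, where $B(z)=1+\sum B_nz^n$ counts nonseparable maps and has
the coefficients (\ref{eq:planar}) \cite{Tutte}. Thus $z(t)=tG_0^2$, with
inverse $t(z)=z/B^2$. From (\ref{eq:pq}) and its derivative one finds
\begin{equation}
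\Delta=1-4st-12pq,\qquad E\log(pq)=1+\frac{1+w}{2\Delta},\qquad
E\log(1+w)=\frac12-\frac{w}{2\Delta},
\label{eq:ids}
\end{equation}
and therefore
\begin{equation}
U_0:=(2E+1)G_0=\frac{pq}{t^2},\qquad E\log z=\frac1w,\qquad
E\log\frac{p^2q^2(1+w)^2}{t^3}=\frac1\Delta .
\label{eq:ids2}
\end{equation}
In the variables $\alpha_1=p/(w+p)$ and $\alpha_2=q/(w+q)$, substitution gives
\begin{gather}
\alpha_1=\frac{az}{(1-\alpha_2)^2},\qquad \alpha_2=\frac{bz}{(1-\alpha_1)^2},
\label{eq:alpha}\\
B=1+\alpha_1+\alpha_2-3\alpha_1\alpha_2,\qquad
w=\frac{(1-\alpha_1)(1-\alpha_2)}{B},\qquad
\Delta=\frac wB(1-\alpha_1-\alpha_2-3\alpha_1\alpha_2).\nonumber
\end{gather}
Both (\ref{eq:pq}) and (\ref{eq:alpha}) are irreducible aperiodic positive
systems. The solution of such a system has a single singularity on its circle
of convergence, at the first positive zero of the Jacobian. It is a square
root branch point, with an expansion uniform in $a$ \cite{FS}. In particular
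$U_0=U_0(t_c)-c_*\sqrt{1-t/t_c}+\cdots$, and (\ref{eq:ids}) gives
$12t_c^2c_*^2=(1+w_c)U_0(t_c)$. At $t_c$ one has $pq=w_c^2/4$ and
$t_c^2=w_c^3(2+3w_c)/16$, so that $\gamma=w_c^{-5/2}/c_*$. Singularity
analysis of $2zB'=B-B^2/U_0$ yields
\begin{equation}
z_c^nB_n\sim\frac{c_*}{4\sqrt\pi}\left(\frac n{w_c}\right)^{-5/2},\qquad
f_n^{(0)}:=\frac{DB_n}{2n}\asymp\frac{D}{n^{7/2}z_c^n}.
\label{eq:Bn}
\end{equation}

We also need the planar solution for complex $z$. In the disc $|z|\le z_c$,
positivity of the coefficients gives $|\alpha_i|<1$ and
$|B-1|\le1-6\alpha_1(z_c)\alpha_2(z_c)<1$, and it shows that $\Delta$ vanishes
only at $z_c$. Moreover $\sum_{n\ge1}(2n-1)B_nz_c^n=1-w_cB(z_c)<1$. Since
$|\sin mx|\le m|\sin x|$, it follows that $\im(B/\sqrt z)<0$ for
$0<\arg z<2\pi$. Hence $t(z)$ is positive only when $z$ is. Fix a small
$\epsilon>0$ and define
\begin{equation}
\Omega=\{z:\ |z|<(1+\epsilon)z_c,\ \ |\arg(z-z_c)|>\pi/3,\ \ \delta>\delta_0\}.
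\end{equation}
Let $\Omega'$ be the larger domain with $2\epsilon$, $\pi/6$, $\delta_0/2$ in
place of $\epsilon$, $\pi/3$, $\delta_0$. On these domains functions of $t$ are
regarded as functions of $z$ through $t(z)$.

By continuity and the expansion at $z_c$, the functions $B$, $w$, $U_0=B/w$
and $dt/dz=w/B^2$ are analytic in $\Omega'$, with moduli $\asymp1$. There
$\delta\asymp|z-z_c|$ and $|\Delta|\asymp\delta^{1/2}$, while $E^jU_0$ and
$E^jw$ are $O(\delta^{1/2-j})$ for $j\ge1$. The points of $\Omega'$ with
$|\arg t|\le c\delta$ form a thin sector around the segment $0<z<z_c$, which
we call the cut. In this sector $1-|t|/t_c\asymp\delta$. Finally,
\begin{equation}
|z_c/z|,\ |t_c/t|\le e^{C\delta_0-c\delta}\qquad\text{on }\partial\Omega .
\label{eq:bdry}
\end{equation}
Only the bound for $t$ on the outer circle needs comment. It holds because
$|B|<B(z_c)$ for $|z|=z_c$, $z\ne z_c$, and because $|t|$ increases radially
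near $z_c$, where $\re w>0$.

\medskip

Let us now drop the trace constraint. One has $\rho_A=W/\Tr W$, where $W$ is a
complex Wishart matrix and $\Tr W$ is a Gamma variable of parameter $D$,
independent of $\rho_A$. For $h=t/\sqrt D<0$ put
\begin{equation}
Z(t)=\avg{e^{h\Tr W^2/2}}=\frac1{C_{N,M}}\int_{x_i>0}\prod_{i<j}(x_i-x_j)^2
\prod_{i=1}^Nx_i^{M-N}e^{-x_i+hx_i^2/2}\,dx_i ,
\label{eq:Z}
\end{equation}
where $C_{N,M}=\prod_{j=1}^Nj!\,(M-j)!$, and define
\begin{equation}
G=1+\frac2DE\log Z\simeq\sum_n m_nt^n,\qquad U=(2E+1)G\simeq\sum_n u_nt^n .
\end{equation}
The series are asymptotic. By Wick's theorem $m_n$ counts rooted orientable
maps with $n$ edges, with the weights above and a factor $D^{-g}$ for genus
$g$. In this normalization Theorem 2 of \cite{CC} states that $u_0=1$ and,
with $u_{-1}=0$,
\begin{equation}
\frac{2n+2}{2n+1}\,u_n=4s\,u_{n-1}+\frac{2(n-1)(2n-1)}{D}\,u_{n-2}
+6\sum_{i+j=n-2}u_iu_j .
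\label{eq:CC}
\end{equation}
With $P=(E+1)(2E+3)$ this reads
\begin{equation}
G+U=2+4stU+6t^2U^2+\frac{2t^2}{D}PU .
\label{eq:ODE}
\end{equation}
At fixed $N$, rotating the contours in (\ref{eq:Z}) continues $Z$ to
$|\arg(-t)|<3\pi/2$. In closed subsectors its $n$th Taylor remainder is
$O(C^nn!\,|t|^n)$. By Watson's uniqueness theorem, (\ref{eq:ODE}) therefore
holds for the functions themselves.

The key property of $G$ is that, for all $N\le M$, there is a probability
measure $\nu$ on $[0,\infty)$ such that
\begin{equation}
G(t)=\int\frac{d\nu(x)}{1-tx},\qquad m_n=\int x^nd\nu(x).
\label{eq:St}
\end{equation}
In particular $Z$ has no zeros in $\mathbb C\setminus[0,\infty)$. To prove
this, fix $N$, $M$ and $h<0$. Let $R_j>0$ be the recurrence coefficients of the
monic polynomials orthogonal for $|x|^{2(M-N)+1}e^{-x^2+hx^4/2}$ on the real
line, with $R_0=0$. They obey Freud's equation \cite{Freud}
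\begin{equation}
R_j=\frac{r_j}{1-h(R_{j-1}+R_j+R_{j+1})},\qquad
r_{2i}=i,\quad r_{2i-1}=i+M-N .
\label{eq:Freud}
\end{equation}
Rescaling the $x_i$ in (\ref{eq:Z}) shows that $DG$ is the mean of $\sum x_i$
for the weight in that integral. This mean is the trace of the $N\times N$
Jacobi matrix of the weight, whose diagonal entries are $R_{2i}+R_{2i+1}$.
Hence $DG=\sum_{j=1}^{2N-1}R_j$.

We iterate (\ref{eq:Freud}) starting from zero, in the spirit of \cite{LQ}.
Every iterate has the form $\int d\mu(x)/(1-hx)$ with $\mu\ge0$ on
$[0,\infty)$, because this class of Stieltjes functions is closed under sums
and under $F\mapsto1/(1-hF)$. The iteration reverses order. So the even
iterates increase to a limit $R^-\le R$, the odd ones decrease to $R^+\ge R$,
and
\begin{equation*}
R_j^\pm\left[1+|h|(R_{j-1}^\mp+R_j^\mp+R_{j+1}^\mp)\right]=r_j .
\end{equation*}
These equations give $R_j^+\le Cj$ and $c\le R_j^-\le C\sqrt j$. Thus
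$\varrho_j=R_j^+/R_j^-$ satisfies $1\le\varrho_j\le Cj$. Subtracting the two
equations and summing, we get
\begin{equation*}
|h|R_j^-R_{j+1}^-(\varrho_{j+1}-\varrho_j)=\sum_{i\le j}(R_i^+-R_i^-),
\qquad\text{so}\qquad
\varrho_{j+1}-\varrho_j\ge\frac cj\sum_{i\le j}(\varrho_i-1).
\end{equation*}
If some $\varrho_i>1$, the last inequality gives successively
$\varrho_j-1\ge c$, $\ge cj$ and $\ge cj^2$ for large $j$, a contradiction. So
the iterates converge to $R_j$, and Helly's theorem gives the representation
of $G$. Its expansion at $t=0^-$ identifies the mass and the moments of $\nu$.

\medskip

Next we bound the nonplanar part of the series. For $0<t<t_c$ define
\begin{equation}
k(t)=\frac{\sqrt{D\Delta}}{2t},\qquad
\omega=k\delta\asymp\frac{\sqrt D\,\delta^{5/4}}{t}\asymp\sqrt D\,A .
\end{equation}
The function $k$ is decreasing. Let $m_n^{(0)}$ and $u_n^{(0)}$ be the
coefficients of $G_0$ and $U_0$. We claim that, when $D\delta^{5/2}$ exceeds a
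suitable constant,
\begin{equation}
\mathcal E_K:=\sum_{n\le K}\big(u_n-u_n^{(0)}\big)t^n\le\frac{C}{D\delta^2}
\qquad\text{for }K\le k(t)/2 .
\label{eq:maj}
\end{equation}
All terms of the sum are nonnegative. Subtract from (\ref{eq:CC}) its planar
version and sum. Since $4st+12t^2U_0=1-\Delta$, $4K^2t^2/D\le\Delta/4$ and
$2t^2PU_0\le C\delta^{-3/2}$, we obtain
\begin{equation*}
\mathcal E_K\le\left(1-\tfrac34\Delta\right)\mathcal E_{K-1}
+6t^2\mathcal E_{K-1}^2+\frac{C}{D\delta^{3/2}} .
\end{equation*}
The number $X=2C/(D\Delta\delta^{3/2})$ satisfies $6t^2X\le\Delta/4$ when
$D\delta^{5/2}$ is large. Then $\mathcal E_K\le X$ by induction, which is
(\ref{eq:maj}). Only (\ref{eq:CC}) was used, so $D$ may here be any positive
real number.

Since $u_n^{(0)}t_c^n=O(n^{-3/2})$, under the same condition we get
\begin{equation}
\sum_{1/\delta\le n\le k/2}u_nt^n\le C\delta^{1/2},\qquad
\nu\{x:\ t_cx\ge1-\delta\}\le C\delta^{5/2}.
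\label{eq:tail}
\end{equation}
The second bound is trivial for $\delta>1/2$. Otherwise it follows from the
first by keeping the terms with $n\le2/\delta$.

These bounds allow us to sum over the genus. Expand
$G=\sum D^{-g}G_g$ and $U=\sum D^{-g}U_g$ coefficient by coefficient. The
asymptotics at fixed genus is classical \cite{BC}, and we recall it to fix the
constants. For $g\ge1$, Eq.\ (\ref{eq:ODE}) gives
\begin{equation*}
\Delta\,(2E+1)G_g+G_g=2t^2PU_{g-1}+6t^2\sum_{i=1}^{g-1}U_iU_{g-i}.
\end{equation*}
By (\ref{eq:ids}), $\Delta\ne0$ for $|t|\le t_c$, $t\ne t_c$. Near $t_c$ the
operator on the left is regular in the variable $\sqrt{1-t/t_c}$. By
induction, $U_g$ continues to a slightly larger disc slit at $t_c$, with
$U_g\sim\psi_gc_*^{1-g}(1-t/t_c)^{(1-5g)/2}$ and $\psi_g$ as in
(\ref{eq:psig}). Suppose that $a$ converges, as we may by passing to
subsequences. Singularity analysis then gives, genus by genus,
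\begin{equation}
Dt_c^\ell m_\ell\to\frac{c_*}{4\sqrt\pi}\,x^{-5/2}\,\Psi(x^{5/2}/c_*)
\qquad\text{when }\ell D^{-2/5}\to x\in(0,\infty).
\label{eq:wishart}
\end{equation}
To justify the summation, fix $x_1$ and apply (\ref{eq:maj}) with $D/2$ in
place of $D$, taking for $\delta$ a large multiple of $D^{-2/5}$. The genera
above $g$ then contribute at most $C(x_1)2^{-g}D^{-1/5}$ to the sum of
$u_\ell t_c^\ell$ over $\ell\le x_1D^{2/5}$. Hence $\Psi$ is entire, and the
left side of (\ref{eq:wishart}), linearly interpolated in $x$, converges in
$L^1_{\rm loc}(0,\infty)$. By (\ref{eq:St}) it is a convex function of $x$, so
the convergence is locally uniform. This proves (\ref{eq:wishart}).

\medskip

To restore the constraint we need more than the coefficients of $G$, because
$t(z)$ maps the circle $|z|=z_c$ outside the disc $|t|<t_c$. Put $y=G-G_0$ and
$Y=U-U_0=(2E+1)y$, so that
\begin{equation}
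\Delta Y+y=6t^2Y^2+\frac{2t^2}{D}PU .
\label{eq:diff}
\end{equation}
We show that, for large $\Lambda$,
\begin{equation}
|y|\le\frac{C}{D\delta},\qquad |Y|\le\frac{C}{D\delta^2}
\qquad\text{in }\Omega',\text{ including both sides of the cut.}
\label{eq:close}
\end{equation}
There are three regions. In the first two $k$ and $\omega$ are evaluated at
$|t|$.

(i) Let $1/k\le|\arg t|\le c\delta$, and put $t_1=|t|(3-|t|/t_c)/2$. The
values of $\delta$ and $k$ at $t_1$ are comparable to those at $|t|$. By
(\ref{eq:tail}) some $K\in[k(t_1)/4,k(t_1)/2]$ has
$m_Kt_1^K\le C\delta^{1/2}k^{-2}$. Write
\begin{equation*}
y=\sum_{n<K}\big(m_n-m_n^{(0)}\big)t^n-\sum_{n\ge K}m_n^{(0)}t^n
+\int\frac{(tx)^K}{1-tx}\,d\nu ,
\end{equation*}
and apply $E^j$ with $j=0,1,2$. We have $|1-tx|\ge c/k$ and
$(|t|/t_1)^K\le e^{-c\omega}$. So the last two terms give
$O(\delta^{3/2-j}e^{-c\omega})=O(D^{-1}\delta^{-1-j})$. The first term obeys
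the same final bound by (\ref{eq:maj}). For $j=2$ one uses
$n(|t|/t_1)^n\le C/\delta$, and for $j=0$ one uses
$|t|^n/(2n+1)=\int_0^1(r^2|t|)^ndr$. Thus $E^jy=O(D^{-1}\delta^{-1-j})$.

(ii) Let $|\arg t|<1/k$. We move from region (i) to the cut at constant $|t|$,
over a distance $1/k$ in $\log t$. As long as $|t^2Y|\le|\Delta|$, Eq.\
(\ref{eq:diff}) shows that the vector $V=(y/\delta,\,Y,\,EY/k)$, with $\delta$
frozen, obeys
\begin{equation*}
|EV|\le Ck|V|+C\delta^{-3/2}/k .
\end{equation*}
Gronwall's inequality gives $|V|\le C/(D\delta^2)$. Then
$|t^2Y/\Delta|\le C\Lambda^{-5/2}$, so the condition persists up to the cut.

(iii) Let $|\arg t|\ge c\delta$. Then $|1-tx|\ge c\delta$ for all $x\ge0$, and
$|1-tx|\ge1-t_cx-\delta$ for $x\le1/t_c$. Summing (\ref{eq:tail}) over dyadic
scales gives $\int|1-tx|^{-4}d\nu\le C\delta^{-3/2}$, and hence
$PU=O(\delta^{-3/2})$. As long as $12|t^2Y|\le|\Delta|$, Eq.\ (\ref{eq:diff})
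implies
\begin{equation*}
|Y|+|Ey|\le C\delta^{-1/2}|y|+\frac{C}{D\delta^2}.
\end{equation*}
Each point of this region is joined within it to region (i) by a path of
length $O(\delta)$ in $\log t$, along which $\delta$ changes by a bounded
factor. (Near $0$ and near $z_c$, take arcs around these points.) Gronwall's
inequality gives (\ref{eq:close}), and the condition persists as before.

\medskip

We can now compute the discontinuity of the free energy. Let
$J(t)=\im\log Z(t+i0)$. We will show that, for $0<t\le t_c(1-\delta_0/2)$,
\begin{equation}
J=\frac{\sqrt{t\,pq\,(1+w)}}{4\sqrt\pi\,D^{1/4}\Delta^{5/4}}\;e^{-\sqrt DA}
\left[1+O(\omega^{-1}+N^{-1})\right].
\label{eq:J}
\end{equation}
In particular $0<J\le Ce^{-c\omega}$.

First let $t\to0$ at fixed $N$. The two boundary values of $Z$ are given by
(\ref{eq:Z}) with contours that run from $0$ to $1/h$ and then to
$1/h\pm i\infty$. In their difference, the term with all variables on
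$[0,1/h]$ cancels. Each variable on a vertical line costs $e^{-1/2h}$, up to a
power of $h$. The terms with one such variable give
\begin{equation}
J\sim\frac{N\,C_{N-1,M-1}}{C_{N,M}}\,h^{2-N-M}\sqrt{\frac{\pi}{2h}}\,e^{-1/2h}
=\frac{\sqrt{\pi/2}\;h^{3/2-N-M}}{(N-1)!\,(M-1)!}\,e^{-1/2h}.
\label{eq:J0}
\end{equation}
The same computation applies to the continuation of $J$ to a small complex
sector, so (\ref{eq:J0}) may be differentiated.

On the upper side of the cut put $v=\im U$, $\eta=Ev/v$ and $r=\im G/v$. The
imaginary part of (\ref{eq:ODE}), together with (\ref{eq:close}), and the
definition of $U$ give
\begin{equation}
E\eta+\eta^2+\tfrac52\eta+\tfrac32=k^2+\frac{k^2r}{\Delta}+O(\delta^{-2}),
\qquad Er+\left(\eta+\tfrac12\right)r=\tfrac12 .
\label{eq:ric}
\end{equation}
We use the following consequence of variation of constants. Suppose that
$E\chi+Q\chi=O(k\varphi)$ on $(0,t]$, where $Q\ge k/2$,
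$|E\log\varphi|\le k/4$, and $\chi$ grows at most like a power of $1/t$ at
$0$. Then $\chi=O(\varphi)$.

By (\ref{eq:J0}), $v>0$ and $|\eta-k|\le k/2$ near $t=0$. As long as this
holds, (\ref{eq:ric}) gives first $r=O(1/k)$ and then
$\eta-k=O(1/\delta)=O(k/\omega)$. Since $\omega$ is large, it holds on the
whole interval. Two further applications give
\begin{equation*}
r=\frac{1+O(\omega^{-1})}{2k},\qquad
\eta=k-\frac{Ek}{2k}-\frac54+\frac1{4\Delta}+O\!\left(\frac1{k\delta^2}\right).
\end{equation*}
For the second, note that the explicit terms satisfy the first equation in
(\ref{eq:ric}) up to $O(\delta^{-2})$. Next, $\chi=4k^2J/(Dv)$ obeys
$E\chi+(\eta-2Ek/k)\chi=2k^2r$, so that $\chi=1+O(\omega^{-1})$.

The error in $\eta$ has integral $O(\omega^{-1})$ over $(0,t)$ with respect to
$dt/t$. Integrating $\eta$ by means of (\ref{eq:A}) and (\ref{eq:ids2}), we
obtain (\ref{eq:J}) up to a factor independent of $t$. As $t\to0$,
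\begin{equation*}
A=\frac1{2t}-s+a\log(at)+b\log(bt)+o(1).
\end{equation*}
Comparison with (\ref{eq:J0}) and Stirling's formula show that the factor is
$1+O(1/N)$. This proves (\ref{eq:J}).

\medskip

We are now in a position to impose the unit trace. By the independence of
$\Tr W$ and $\rho_A$, the Taylor coefficients of $\Phi$ and $Z$ satisfy
\begin{equation}
\frac{\Phi_j}{Z_j}=\frac{D^{2j}\,\Gamma(D)}{\Gamma(D+2j)}
=\frac{\Gamma(D)D^{1-D}}{2\pi i}\oint_{|\sigma|=1}e^{D\sigma}\sigma^{-D-2j}d\sigma .
\label{eq:coef}
\end{equation}
Because of metastability we cannot approximate $\Phi$ itself in $\Omega$.
Instead we build a nonanalytic function with almost the same Taylor
coefficients:
\begin{equation}
\Phi^\sharp(z)=\frac{\Gamma(D)D^{1-D}}{2\pi i}\int e^{D\sigma}\sigma^{-D}Z(z/\sigma^2)\,d\sigma,
\qquad \sigma=B\,e^{i\xi/\sqrt{U_0}},\quad -\epsilon_1\delta\le\xi\le\epsilon_1\delta .
\label{eq:sharp}
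\end{equation}
Here $Z$ takes its values in $\mathbb C\setminus[0,\infty)$, so the integrand
may jump. The constant $\epsilon_1$ is small enough that, for $z\in\Omega$,
each point $z/\sigma^2$ is the image of a nearby point of $\Omega'$.

In the definition of the arc, $B$, $U_0$ and $\delta$ are evaluated at $z$ if
$|z|\ge2D^{-2}$, and at $0$ if $|z|\le D^{-2}$. In between we multiply their
argument by a smooth radial cutoff. This modification changes $\sigma$ and its
derivatives in $\log z$ by $O(D^{-2})$, which is absorbed in the errors below.

Near $z=0$ the arc is a fixed part of the unit circle, and $\Phi^\sharp$ has an
asymptotic series in powers of $z$. For $j\le n$ the ratio (\ref{eq:coef}) is
bounded below, and the omitted arc contributes $O(e^{-cD})$ to it. So the
coefficients of $\Phi^\sharp$ are $\Phi_j[1+O(e^{-cD})]$. The $n$th
coefficient of the logarithm is a sum over the $2^{n-1}$ compositions of $n$,
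and $0<\Phi_j\le(D^{3/2}/2)^j$. Since $n\log D=o(D)$, the $n$th coefficient of
$\log\Phi^\sharp$ is $f_n+O(e^{-cD})$.

Write $\log Z=DF_0+H$, where $2EF_0=G_0-1$ and $F_0(0)=0$. By
(\ref{eq:close}) we have $EH=Dy/2=O(1/\delta)$, and $H$ jumps by $2iJ$ across
the cut. The exponent $\sigma-\log\sigma+F_0(z/\sigma^2)$ has derivative
$\sigma-G_0(z/\sigma^2)$ with respect to $\log\sigma$. This vanishes at
$\sigma=B$, where the second derivative is $U_0$. Along the arc the exponent
therefore equals
\begin{equation*}
1+L(z)-\tfrac12\xi^2+O(|\xi|^3\delta^{-1/2}),\qquad
L(z)=\sum_{n\ge1}\frac{B_nz^n}{2n}.
\end{equation*}
The path $z/\sigma^2$ meets the positive axis only if $z$ lies in the sector
around the cut. It then crosses once, transversally, at a point $\tau$ with
parameter $\xi_0$. Laplace's method gives
\begin{equation}
\log\Phi^\sharp=DL+L_1+H+\mathcal R,\qquad
\mathcal R=O\!\left(\frac1{\sqrt D\,\delta}\right)
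+O\!\left(J(\tau)e^{-D\xi_0^2/4}\right),
\label{eq:lap}
\end{equation}
where $L_1=\log(B/\sqrt{U_0})=\frac12\log[(1-\alpha_1)(1-\alpha_2)]$. The last
error is present only if there is a crossing. For large $\Lambda$ and $N$ both
errors are small, so $\Phi^\sharp$ has no zeros in $\overline\Omega$.

The function $\log\Phi^\sharp$ is locally Lipschitz away from $0$. Stokes'
theorem, applied with a shrinking disc around $0$ removed, yields
\begin{equation}
f_n=\frac1{2\pi i}\oint_{\partial\Omega}\log\Phi^\sharp\,\frac{dz}{z^{n+1}}
-\frac1{2\pi i}\iint_\Omega d\log\Phi^\sharp\wedge\frac{dz}{z^{n+1}}+O(e^{-cD}).
\label{eq:stokes}
\end{equation}
In the first integral, $DL$ contributes $f_n^{(0)}$. The square root
singularity of $L_1$ contributes $O(n^{-3/2}z_c^{-n})=O(f_n^{(0)}n^2/D)$. By
(\ref{eq:bdry}), $\mathcal R$ contributes
$O(z_c^{-n}e^{Cn\delta_0}D^{-1/2}\log D)$.

The second integral sees only the failure of analyticity. This comes from the
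motion of the endpoints of the arc and from the motion of $\tau$. The endpoints
move only for $|z|\ge D^{-2}$, and add $O(\sqrt D\,e^{-cD\delta^2})$ to
$\partial_{\bar z}\log\Phi^\sharp$. There
$|z_c/z|^n\le e^{Cn\delta\log D}$ and $n\log D=o(D\delta_0)$. So their total
contribution is $O(z_c^{-n}e^{-cD^{1/5}})$.

As $\xi$ increases, $z/\sigma^2$ passes from the upper to the lower half
plane. Differentiating (\ref{eq:sharp}) with respect to the crossing point and
using (\ref{eq:lap}), we get
\begin{equation*}
\frac{\partial\log\Phi^\sharp}{\partial\log\tau}
=-\sqrt{\frac{DU_0}{2\pi}}\;J\,
e^{-D\xi_0^2/2+O(D|\xi_0|^3\delta^{-1/2})}
\left[1+O\!\left(J+\frac{|\xi_0|+D^{-1/2}}{\delta}\right)\right].
\end{equation*}
Here and in the next formula $J$, $U_0$, $w$ and $\delta$ are evaluated at
$\tau$. We take $(\log\tau,\xi_0)$ as coordinates on the set where a crossing
occurs. The definition of the arc gives
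\begin{equation*}
\log z=\log z(\tau)+\frac{2i\xi_0}{w\sqrt{U_0}}+O(\xi_0^2\delta^{-1/2}),\qquad
\frac{\partial\log z}{\partial\xi_0}=\frac{2i}{w\sqrt{U_0}}+O(|\xi_0|\delta^{-1/2}).
\end{equation*}
Since $n/\delta_0=o(D)$ and $\sqrt D\,\delta_0\to\infty$, the integral over
$\xi_0$ is, uniformly in $\tau$, asymptotically the Fourier transform of a
Gaussian. In these coordinates the boundary of $\Omega$ is
$\tau=t_0+O(\xi_0^2/\delta_0)$, where $t_0=t_c(1-\delta_0)$. Replacing it by
$\tau=t_0$ costs $O(z_c^{-n}e^{Cn\delta_0}/(D\delta_0))$. Collecting the terms,
we arrive at the dispersion relation
\begin{align}
f_n={}&f_n^{(0)}\left[1+O\!\left(\frac{n^2}{D}\right)\right]
+\frac1{2\pi i}\oint_{\partial\Omega}H\,\frac{dz}{z^{n+1}}\nonumber\\
&+\frac1\pi\int_0^{z(t_0)}J\left[e^{-2n^2/(Dw^2U_0)}+O(J)+o(1)\right]\frac{dz}{z^{n+1}}
+o\!\left(D^{-2/5}z_c^{-n}e^{Cn\delta_0}\right),
\label{eq:disp}
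\end{align}
valid uniformly for $n=O(N)$.

\medskip

The theorem can now be read off (\ref{eq:disp}). Put $\zeta=nD^{-2/5}$. By
passing to subsequences we may assume that $\zeta$ has a limit in
$[0,\infty]$. Subtracting a constant from $H$ does not change the contour
integral, so we may use $|H|\le C[1+\log(\delta/\delta_0)]$ on
$\partial\Omega$. On the cut, with $u=D^{2/5}(1-t/t_c)$, Eq.\ (\ref{eq:J})
gives
\begin{equation}
J\,(z_c/z)^n\le C\exp\left[\frac{t_c}{t}\left(C\zeta u-cu^{5/4}\right)\right].
\label{eq:dom}
\end{equation}

Suppose first that $\zeta\to0$. By (\ref{eq:bdry}) and (\ref{eq:dom}), both
integrals in (\ref{eq:disp}) are $O(z_c^{-n}n^{-1}|\log\zeta|)$. On the other
hand $f_n^{(0)}\asymp z_c^{-n}n^{-1}\zeta^{-5/2}$. Hence $f_n\sim f_n^{(0)}$,
which is (\ref{eq:main1}) in this case.

Suppose next that $\zeta$ has a finite positive limit, and let
$\ell=\lfloor n/w_c\rfloor$. Cauchy's formula for the coefficient of $t^\ell$
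in $H$ reads
\begin{equation}
\frac{D}{2\ell}\big(m_\ell-m_\ell^{(0)}\big)
=\frac1{2\pi i}\oint_{\partial\Omega}H\,\frac{dt}{t^{\ell+1}}
+\frac1\pi\int_0^{t_0}J\,\frac{dt}{t^{\ell+1}} .
\label{eq:dispW}
\end{equation}
Multiply (\ref{eq:disp}) by $nz_c^n$ and (\ref{eq:dispW}) by $\ell t_c^\ell$.
The kernels become $-d(z_c/z)^n$ and $-d(t_c/t)^\ell$. Because $E\log z=1/w$,
both are asymptotic to $-d\,e^{\zeta u/w_c}$ for bounded $u$. Large $|u|$ is
uniformly negligible, by (\ref{eq:bdry}), (\ref{eq:dom}) and the same bound for
$J(t_c/t)^\ell$. Therefore
\begin{equation*}
nz_c^n\big(f_n-f_n^{(0)}\big)=\frac D2\,t_c^\ell\big(m_\ell-m_\ell^{(0)}\big)
+o(1)+O\!\left(\zeta\int_\Lambda^\infty e^{C\zeta u-cu^{5/4}}du\right),
\end{equation*}
where the last error comes from the term $O(J)$. We let $N\to\infty$ and then
$\Lambda\to\infty$. By (\ref{eq:Bn}), $nz_c^nf_n^{(0)}$ and
$\frac D2t_c^\ell m_\ell^{(0)}$ have the same positive limit. Equation
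(\ref{eq:wishart}) with $x=\lim\zeta/w_c$ now gives
$f_n/f_n^{(0)}\sim\Psi(\gamma\zeta^{5/2})$. This completes the proof of
(\ref{eq:main1}).

Suppose finally that $\zeta\to\infty$. Insert (\ref{eq:J}) and
$dz/z=dt/(wt)$ in the integral along the cut. Its exponent
$S=-\sqrt DA-n\log z$ is concave in $\log t$, because $ES=k-n/w$ decreases.
The maximum is at the point $t_*$ where $\vartheta=n/\sqrt D$. This point is
bounded away from $0$ and has $\delta_*\asymp n^4/D^2\gg\delta_0$. There
\begin{equation*}
-E^2S=\frac{\sqrt D\,t\,|\vartheta'|}{w}\asymp\frac n{\delta_*},\qquad
\frac{2n^2}{Dw^2U_0}=\frac{\Delta}{2pq}=O(1),
\end{equation*}
and $E^3S=O(n/\delta_*^2)$ for $\delta\asymp\delta_*$.

Since $n\delta_*\asymp\zeta^5\to\infty$, the peak has width $o(\delta_*)$, and
$J\to0$ on it. Away from the peak, concavity gives exponential decay, while the
prefactor in (\ref{eq:J}) is at most $C(\delta_*/\delta)^{5/8}$ times its
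value at $t_*$. Laplace's method therefore applies, and the integral is
asymptotic to
\begin{equation}
\frac{J\,z^{-n}}{\pi w}
\left(\frac{2\pi w}{\sqrt D\,t\,|\vartheta'|}\right)^{1/2}
e^{-\Delta/2pq}\,\bigg|_{t=t_*}\asymp\frac{e^{S(t_*)}}{n}.
\label{eq:peak}
\end{equation}
Moreover
\begin{equation}
S(t_*)+n\log z_c=\int_{t_*}^{t_c}\left(\frac nw-k\right)\frac{dt}{t}\asymp\zeta^5 .
\label{eq:size}
\end{equation}
All other terms of (\ref{eq:disp}), including $f_n^{(0)}$, are
$O(n^{-1}z_c^{-n}e^{C\Lambda\zeta})$ and hence negligible. So
$f_n/f_n^{(0)}\to\infty$, and $f_n$ is asymptotic to the left side of
(\ref{eq:peak}). With (\ref{eq:J}) and (\ref{eq:Phi}) this is
(\ref{eq:main2}), and the theorem is proved.

\medskip

{\bf Conclusions.}
For $N\le M=O(N)$ we have found the asymptotics of all cumulants of the purity
of order $n=O(N)$. The planar formula survives exactly up to the scale
$N^{4/5}$. At that scale the ratio of the dimensions and the trace constraint
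affect the crossover function only through the constant $\gamma$. Up to this
rescaling, the coefficients of $\Psi$ are the constants that govern the
enumeration of maps of each genus \cite{BC}. This establishes, in an asymptotic
form, the link with higher genus conjectured in \cite{DFPPS}.

The result also gives $\beta_-$ a meaning that requires no analytic
continuation. For $M=N$ and $\log N\ll n\ll N$, Eqs.\ (\ref{eq:main1}),
(\ref{eq:Bn}), (\ref{eq:peak}) and (\ref{eq:size}) give
\begin{equation*}
\left(N^{3n}\kappa_n/n!\right)^{-1/n}\to\frac2{27}=|\beta_-| .
\end{equation*}
When $n/N$ tends to a positive constant, the saddle point moves inside the
metastable interval $\beta_-<\beta<0$. Each point of that interval corresponds
to exactly one value of the constant.

We have not estimated the rate of convergence, and we have not treated $n\gg N$
or $M\gg N$. It would be interesting to reach orders comparable to $NM$, where
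the tunnelling eigenvalue should carry a finite fraction of the trace and the
first-order transition of \cite{DFPPS} should become visible.

\end{document}
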